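# What Can Be Learned from Mixtures of Private and Public Populations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a classification task in which only one outcome is sensitive: positive examples require differential privacy, and negative examples are public. Bassily, Moran, and Nandi showed that halfspaces can be learned in this model, although they cannot be learned when all examples are private.

We show that the same is true of *every semi-algebraic class*, and in particular of ReLU networks of any depth, with polynomially many examples. If the label of each point is determined by the signs of $s$ polynomials of degree at most $\Delta$ in $d$ real parameters, then $\tilde O(d^5\log(s\Delta))$ examples suffice under approximate differential privacy. This holds in the agnostic setting, with no assumption on the distribution, the margin, or the precision of the inputs. If the public distribution is known, then $O(d\log(ds\Delta))$ examples suffice under pure differential privacy.

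The algebraic structure cannot be replaced by a bound on the VC dimension. We exhibit a class of VC dimension at most $2$ that is not learnable in this model from any finite number of examples.

## 1 Introduction

Differential privacy (DP) rules out some of the most basic learning tasks. Thresholds over $\mathbb R$ cannot be learned privately [ALMM19], and hence neither can halfspaces or neural networks. Public data removes this obstacle when it has the same distribution as the private data: every class of finite VC dimension then becomes learnable [BNS13, ABM19]. However, people often withhold a record because of what it says. In a screening study, for example, those who test negative may release their records while those who test positive do not. The public sample then contains no member of the group we wish to recognize.

Bassily, Moran, and Nandi [BMN20] introduced the *Private-Public Mixture* (PPM) model to capture this situation. They learned halfspaces in $\mathbb R^d$ from $\tilde O(d^2)$ examples when the label determines the privacy status. Their argument uses Helly's Theorem and is tied to convexity. It leaves open how general the phenomenon is. Does it extend to nonlinear predictors at polynomial cost? Does it extend to all VC classes? We answer the first question positively and the second negatively.

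### Contributions

- **Learning semi-algebraic classes:** Every class described by $s$ polynomials of degree at most $\Delta$ in $d$ parameters has an $(\epsilon,\delta)$-private PPM learner with excess error $\alpha$ and total sample size
$$\tilde O\Big(\Big(\frac{d^5}{\epsilon\alpha}+\frac{d^2}{\alpha^2}\Big)\log(2s\Delta)\Big).$$
The second term is absent in the realizable case (Theorems 4.8 and 4.9). For ReLU networks with $W$ weights and $U$ units, this gives $\tilde O(W^5U)$ examples at constant accuracy and privacy, at any depth.

- **A known public distribution:** If the learner is given the public distribution, then $O(d\log(2ds\Delta))$ examples suffice at constant accuracy and privacy, with $\delta=0$ (Theorem 5.3). This nearly matches the classical non-private bound [GJ95].

- **An unlearnable VC class:** There is a class of VC dimension at most $2$ that has no PPM learner with any sample size $n$, for any $\epsilon$ and any $\delta\le 1/(3n)$ (Theorem 6.2).

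Our learners are improper and are not computationally efficient. Whether pure privacy is possible with polynomially many examples when the public distribution is unknown remains open.

**Techniques:** As in [BMN20], the public examples define a finite family containing a good hypothesis. Our family is far too large for the exponential mechanism. Its useful feature is that every member is described by only $O(d^2)$ real numbers, through polynomials of low degree. To build it, we cover the parameter space by complex charts on which every public polynomial behaves like a monomial. This behavior can be tested by evaluating a polynomial at $O(d)$ points, and a polynomial that passes the test has a predictable sign. An example whose polynomials fail can be labeled positive, since no public example fails. We then select the $O(d^2)$ numbers privately, paying only an iterated logarithm of the size of the family.

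For a known public distribution, we partition the parameter space using the Forster transform. For the lower bound, we use paths in expanders of large girth.

**Related work:** Braverman et al. [BKMS21] showed that, under any fixed distribution, halfspaces can be approximated from above by $(d/\alpha)^{O(d)}$ "containers." Such results extend to polynomial predicates by linearization [HRS20], but this replaces $d$ by $\binom{d+\Delta}{d}$. Vertical decomposition [CEGS91] applies to all semi-algebraic classes, but its bound on the number of cells is doubly exponential in $d$. Both routes give exponential sample bounds in general. Projective planes have no small containers [BKMS21], but they have finite Littlestone dimension and so are privately learnable [BLM20]. Thus they do not yield our lower bound.

Our charts are a version of the complex cells of Binyamini and Novikov [BN19], and Lemma 4.2 is a version of their monomialization lemma. We give proofs because we need explicit dependence on the dimension. The monomial test draws on linearity testing [BLR93] and on the order map for amoebas [FPT00]. Our private optimization step adapts the recursion of [BNS13] and the coordinate-by-coordinate method of [BMNS19, KMST20]; see also [KT26]. Those works require a finite domain. Lemma 5.1 is related in purpose to polynomial partitioning [GK15]. The Ramsey argument in Section 6 follows [ALMM19]. Random graphs were recently used in [MSY26] to prove impossibility results for partial and multiclass private learning, without public data.

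## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\exp_t$ and $\log^{(t)}$ for $t$-fold iterates, with iterated logarithms truncated below at $1$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $\log(2s\Delta)$, $1/\alpha$, $1/\beta$, $1/\epsilon$, and $1/\delta$. We leave the customary measurability assumptions implicit.

**Expected and empirical error:** For $h:\mathcal X\to\{0,1\}$, let $\mathsf{err}(h)$ be its probability of error under the data distribution, and let $\widehat{\mathsf{err}}(h;S)$ be its fraction of errors on a sample $S$. We use the standard additive and relative VC generalization bounds [AB99].

**Cells:** The *cells* of a family of real polynomials are the connected components of the sets on which their signs, in $\{-,0,+\}$, are fixed.

**Fact 2.1** ([BPR06]). Any $N$ polynomials of degree at most $\Delta$ in $k$ variables have at most $(CN\Delta)^k$ cells.

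**Fact 2.2** (Consequence of Rosenthal's dichotomy [Ros74]). Every sequence in a class $\mathcal G$ of finite VC dimension has a pointwise convergent subsequence.

Let $\overline{\mathcal G}$ denote the class of such limits. A limit agrees on each finite set with some member of $\mathcal G$, so the two classes have the same VC dimension.

**Algebraic functions:** A holomorphic function $F$ on a connected open subset of $\mathbb C^d$ has *degree at most $D$* if $A(z,F(z))\equiv0$ for some nonzero polynomial $A$ of degree at most $D$.

**Fact 2.3.**

(a) Restricting to a coordinate line does not increase the degree.

(b) A nonconstant function of one variable of degree at most $D$ takes each value at most $D$ times, with multiplicity.

(c) Suppose $F_1,\dots,F_r$ and a polynomial $B$ have degree at most $D$, and $B(F_1(z),\dots,F_r(z),\cdot)\not\equiv0$ for some $z$. Then every holomorphic $F$ with $B(F_1,\dots,F_r,F)\equiv0$ has degree at most $D^{r+1}$.

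For (a), normalize the relations on nearby generic lines and take a limit. For (b), take $A$ irreducible and count the preimages of nearby values. For (c), the graph of $(F_1,\dots,F_r,F)$ lies in a $d$-dimensional component of a variety defined by $r+1$ equations of degree at most $D$. Apply Bézout's inequality and project.

**Tori:** Products and exponentials of vectors are taken coordinatewise, and $z^\nu=\prod_jz_j^{\nu_j}$ for $\nu\in\mathbb Z^d$. For $z\in(\mathbb C\setminus\{0\})^d$, let $\operatorname{Log}z=(\log|z_j|)_j$. For $P\subseteq\mathbb R^d$ and $\tau\in\mathbb R^d$, define
$$\mathbb T(P)=\operatorname{Log}^{-1}(P),\qquad \mathbb T_\tau=\operatorname{Log}^{-1}(\tau),\qquad P[\Lambda]=\{\tau:\tau+(-\Lambda,\Lambda)^d\subseteq P\}.$$
If $P$ is open and convex and $F$ is holomorphic on $\mathbb T(P)$, then $\log\max_{\mathbb T_\tau}|F|$ is convex in $\tau$, by the three-lines theorem. We write $\Omega_N$ for the $N$-th roots of unity.

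**Definition 2.4** (Differential privacy; see [DR14]). An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ differing in one entry.

## 3 Model and Definitions

We use the model of [BMN20]. An example is a triple $(x,y,p)$, where $y\in\{0,1\}$ and $p\in\{\mathsf{priv},\mathsf{pub}\}$. In the *label-determined privacy model*, the data distribution satisfies $p=\mathsf{priv}\iff y=1$. We assume this model throughout.

**Definition 3.1** (PPM learner). An algorithm is an $(\alpha,\beta,\epsilon,\delta)$-PPM learner for $\mathcal C$ with sample size $n$ if the following hold.

1. For every fixing of the privacy bits and the public examples, it is $(\epsilon,\delta)$-DP in the private examples.
2. Given $n$ i.i.d. examples from any distribution in the model, it returns $h$ with $\mathsf{err}(h)\le\inf_{c\in\mathcal C}\mathsf{err}(c)+\alpha$ with probability at least $1-\beta$.

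In the realizable case, the second condition is required only when some concept has zero error.

**Definition 3.2** (Semi-algebraic class). A class $\mathcal C=\{c_\theta:\theta\in\mathbb R^d\}$ over an arbitrary domain $\mathcal X$ is a *$(d,s,\Delta)$-class* if each $x$ has real polynomials $q_{x,1},\dots,q_{x,s}$ of degree at most $\Delta$ and a Boolean function $\phi_x$ such that
$$c_\theta(x)=\phi_x\big(\mathbf 1(q_{x,1}(\theta)\ge0),\dots,\mathbf 1(q_{x,s}(\theta)\ge0)\big).$$

By Fact 2.1, such a class has VC dimension $O(d\log(2ds\Delta))$. A ReLU network with $W$ weights (including biases), $U$ units, and a thresholded output is a $(W,U2^U,U)$-class: list every pre-activation under every activation pattern. More generally, any predictor evaluated by $T$ additions, multiplications, and comparisons has $s,\Delta\le2^{O(T)}$ [GJ95].

**A normalization:** We introduce one extra parameter and add it to every $q_{x,i}$. This only enlarges the class, so we assume it has been done and still write $d$ for the number of parameters. Every $q_{x,i}$ is now a nonzero polynomial.

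**Observation 3.3.** Let $\Theta\subseteq\mathbb R^d$ be dense. Under any distribution on $\mathcal X$, every concept is approximated arbitrarily well by concepts $c_\theta$ with $\theta\in\Theta$. On a finite set, it agrees with one of them.

Indeed, for each $x$, a sufficiently small increase of the extra parameter preserves the $s$ indicators and makes the $s$ values nonzero. A sufficiently small further perturbation also preserves the indicators. Now apply dominated convergence to each of the two steps.

## 4 Learning Semi-Algebraic Classes

Fix a $(d,s,\Delta)$-class $\mathcal C$. Our learner receives $2n$ examples and divides them by position into two halves, $S_1$ and $S_2$.

**Relaxing the privacy model:** The analysis uses only that private examples have label $1$. Public examples may have either label.

### Overview

The public part of $S_1$ defines a finite family $\mathcal H\subseteq\overline{\mathcal G}$, where $\mathcal G$ is a fixed semi-algebraic class. Identifying the points that $\mathcal H$ cannot distinguish makes the domain finite. We then use $S_2$ to learn $\mathcal G$ privately over this finite domain.

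**Charts:** A *chart of complexity $D$* is a pair $(P,\Psi)$. Here $P\subseteq\mathbb R^d$ is defined by at most $D$ strict linear inequalities, and $\Psi:\mathbb T(P)\to\mathbb C^d$ is holomorphic with coordinates of degree at most $D$. The chart *avoids* a polynomial $f$ if $f\circ\Psi$ has no zeros. It *$\Lambda$-covers* the points $\Psi(z)$ with $\operatorname{Log}z\in P[\Lambda]$.

Let $m=ns\Delta$, and let $D$ be the number that Lemma 4.4 below assigns to $(d,m)$. For a sufficiently large $C$, set
$$E=(2mD)^{Cd},\qquad N=\Lambda=E^5,\qquad \rho=\exp(-E^4).$$
These quantities do not depend on the data.

**Effective hypothesis class:** Let $w=(\xi^\circ,\xi_0,\xi_0',\dots,\xi_{d+1},\xi_{d+1}')$ be a tuple of points in $\mathbb C^d$. A polynomial $q$ *passes* $w$ if, for $a=0,\dots,d$,
$$|q(\xi_a')q(\xi_{d+1})-q(\xi_a)q(\xi_{d+1}')|\le\rho\,|q(\xi_a)q(\xi_{d+1})|.\tag{1}$$
In words, the ratios $q(\xi_a')/q(\xi_a)$ are nearly equal. Define
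$$g_w(x)=\begin{cases}\phi_x\big((\mathbf 1(\operatorname{Re}q_{x,i}(\xi^\circ)\ge0))_{i\in[s]}\big)&\text{if every }q_{x,i}\text{ passes }w,\\ 1&\text{otherwise.}\end{cases}$$
Squaring (1) shows that $\mathcal G=\{g_w\}$ is a $(2d(2d+5),\,s(d+2),\,4\Delta)$-class. Its VC dimension is therefore $O(d^2\log(2ds\Delta))$.

> **Algorithm 1: Construction of the family $\mathcal H$**
>
> **Input:** A set $A$ of at most $n$ public points.
>
> 1. Let $f=\prod_{x\in A}\prod_iq_{x,i}$. Take the charts given by Lemma 4.4 for $f$ and $\Lambda$.
> 2. For each large integer $T$, form a list $W_T$ as follows. Range over all charts $(P,\Psi)$, all vertices $\tau_0,\dots,\tau_d$ of $P[\Lambda]\cap[-T,T]^d$ (with repetition), and all $\omega^\circ,\omega_0,\dots,\omega_{d+1},u\in\Omega_N^d$. Put $\tau_{d+1}=\tau_0$ and add the tuple
> $$\xi^\circ=\Psi(e^{\tau_0}\omega^\circ),\qquad \xi_a=\Psi(e^{\tau_a}\omega_a),\qquad \xi_a'=\Psi(e^{\tau_a}\omega_au).$$
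> 3. Pad the lists to a common length by repetition. By Fact 2.2, pass to a subsequence of $T$ along which the hypothesis $g_w$ at each list position converges pointwise.
> 4. Output the family $\mathcal H$ of these limits.

Each list has length at most $e^{D\Lambda}\,2^{(D+2d)(d+1)}N^{d(d+4)}$. Hence
$$|\mathcal H|\le\exp_4(C(d+m)).\tag{2}$$

> **Algorithm 2: PPM learning of a semi-algebraic class**
>
> **Input:** Datasets $S_1,S_2$ and parameters $\epsilon,\delta,\beta$.
>
> 1. Run Algorithm 1 on the public points of $S_1$ to obtain $\mathcal H$.
> 2. Call $x,x'$ equivalent if $h(x)=h(x')$ for all $h\in\mathcal H$. Choose a set $\mathcal X_0$ of representatives, and let $\pi(x)$ be the representative of $x$.
> 3. Replace each $x$ in $S_2$ by $\pi(x)$. Run the algorithm of Lemma 4.7 on the result, for the class $\mathcal G$ over $\mathcal X_0$, to obtain $w$.
> 4. Output $\widehat g=g_w\circ\pi$.

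**Lemma 4.1** (Privacy guarantee). Algorithm 2 is $(\epsilon,\delta)$-DP in the private examples.

*Proof.* The family $\mathcal H$ and the map $\pi$ depend only on public examples. Changing a private example changes at most one input of the $(\epsilon,\delta)$-DP algorithm in Step 3. ∎

For the error analysis, we first need two properties of algebraic functions.

**Lemma 4.2** (Zero-free functions resemble monomials). Let $P\subseteq\mathbb R^d$ be open and convex with $P[1]\neq\emptyset$. Let $F$ have degree at most $D$ and no zeros on $\mathbb T(P)$. There are $b\in\mathbb R$ and $\nu\in\mathbb Z^d$ with $\|\nu\|_\infty\le CD$ such that:

(i) $\big|\log|F(z)|-b-\langle\nu,\operatorname{Log}z\rangle\big|\le CdD$ on $\mathbb T(P[1])$.

(ii) If $\Lambda\ge2$, $z\in\mathbb T(P[\Lambda])$, and $u\in\mathbb T_0$, then $F(zu)/F(z)=u^\nu e^\eta$ with $|\eta|\le CdDe^{-\Lambda}$.

*Proof.* Let $L_j=z_j\partial_jF/F$. Fix $z\in\mathbb T(P[1])$ and multiply its $j$-th coordinate by $\zeta$, where $|\zeta-1|<1/2$. By Bloch's theorem, a branch of $\log F$, viewed as a function of $\zeta$, covers a disc of radius $|L_j(z)|/C$. By Fact 2.3, this disc cannot contain $D+1$ points that are congruent modulo $2\pi i$. Thus $|L_j|\le CD$ on $\mathbb T(P[1])$.

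The mean of $L_j$ over a circle in the $j$-th coordinate is a winding number $\nu_j$. By continuity, it does not depend on the circle. The mean of $\log|F|$ over $\mathbb T_\tau$ therefore has gradient $\nu$ in $\tau$. Since $\log|F|$ varies by at most $CdD$ on $\mathbb T_\tau$ for $\tau\in P[1]$, we get (i).

Cauchy's estimates for the Laurent coefficients of $L_j$ in $z_j$ give $|L_j-\nu_j|\le CDe^{-\Lambda}$ on $\mathbb T(P[\Lambda])$. Integrating along $d$ circular arcs gives (ii). ∎

**Lemma 4.3** (A Remez-type inequality). Let $F$ have degree at most $D$ on $\mathbb T((-2,2)^d)$, and let $\omega$ be uniform in $\Omega_N^d$, where $N\ge2$. With probability at least $1-dD/N$,
$$\max_{\mathbb T([-1,1]^d)}|F|\le N^{CdD^2}|F(\omega)|.$$

*Proof.* Assume $F\not\equiv0$, and first let $d=1$. Write $F=F_1\prod_j(z-\zeta_j)$, where the product runs over the at most $D$ zeros of $F$. The function $F_1$ is zero-free and has degree at most $D(D+1)$. By Lemma 4.2(i), $\log|F_1|$ varies by at most $CD^2$ on $\mathbb T([-1,1])$. On this annulus, $|z-\zeta_j|\le11$.

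Distinct points of $\Omega_N$ are at distance at least $4/N$. So all but $D$ of them are at distance at least $2/N$ from every zero. For these points, the ratio of the maximum to $|F(\omega)|$ is at most $e^{CD^2}(6N)^D$.

For general $d$, start at a maximizer and replace its coordinates by those of $\omega$, one at a time. ∎

We now construct the charts. It is important that their complexity does not depend on $\Lambda$.

**Lemma 4.4** (Covering by charts). For all $d,m$, there is an integer $D\le\exp_3(C(d+m))$ with the following property. Let $f\in\mathbb C[\theta_1,\dots,\theta_d]$ be nonzero of degree at most $m$, and let $\Lambda\ge1$. Then there are at most $e^{D\Lambda}$ charts of complexity $D$ that avoid $f$ and together $\Lambda$-cover the complement of a proper algebraic subset of $\mathbb C^d$.

*Proof.* We induct on $d$, the case $d=0$ being trivial. Write $\theta=(\theta',t)$, and replace $f$ by the squarefree part of $tf$. As a polynomial in $t$, it has degree $r\in[m+1]$, leading coefficient $f_0(\theta')$, nonzero discriminant $f_1(\theta')$, and roots $a_1,\dots,a_r$.

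*Base charts.* For $\kappa\in\mathbb C$, consider
$$f_0^{3r^2}\prod_{i,j,l\in[r]}\big(X-a_l+a_i+\kappa(a_j-a_i)\big).$$
The product is symmetric in the roots and has degree at most $3r^2$ in each. So the expression is a polynomial in $X$ whose coefficients are polynomials in $\theta'$ of degree $O(m^3)$. Let $b_\kappa$ be its lowest nonzero coefficient. The number of factors vanishing at $X=0$ is the same at all points where $f_0b_\kappa\ne0$.

Let $\ell=(m+1)!$. Apply the induction hypothesis to $f_0f_1b_\kappa$ with margin $\ell(\Lambda+1)$, obtaining charts of complexity $D'$. Over each chart, the roots form an unramified $r$-sheeted covering. Substituting $z_j^\ell$ for every $z_j$ kills the monodromy and divides the margin by $\ell$. We thus obtain base charts $(P,\Psi)$, covering with margin $\Lambda+1$, on which the roots are holomorphic functions.

Choose $i,j\in[r]$ and put $a=a_i+\kappa(a_j-a_i)$. Since the number of vanishing factors is constant on the chart, each $a_l-a$ is either identically zero or zero-free. By Fact 2.3, these functions, the coordinates of $\Psi$, and $a+z_d$ all have degree at most $D''=(\ell D')^{Cd}$. For each nonzero $a_l-a$, Lemma 4.2 gives an affine function $\lambda_l$ such that, with $B=CdD''$,
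$$\big|\log|a_l-a|-\lambda_l(\operatorname{Log}z)\big|\le B\quad\text{on }\mathbb T(P[1]),\qquad \|\nabla\lambda_l\|_1\le B.$$

*New charts.* For each such $l$, choose one of the inequalities $\sigma>\lambda_l(\tau)+B$ and $\sigma<\lambda_l(\tau)-B$. Let $P'$ be the set of $(\tau,\sigma)\in\operatorname{int}P[1]\times\mathbb R$ satisfying the chosen inequalities, and define
$$\Psi'(z,z_d)=(\Psi(z),\,a(z)+z_d).$$
Then $f\circ\Psi'=(f_0\circ\Psi)\prod_l(z_d-(a_l-a))$ has no zeros on $\mathbb T(P')$.

Put $\Lambda_1=2B+(B+1)\Lambda+1$. Let $\Gamma$ be a square grid of $e^{O(\Lambda_1)}$ points, containing $0$, such that every $\kappa_0$ with $|\kappa_0|\le e^{\Lambda_1}$ has some $\kappa\in\Gamma$ with $0<|\kappa-\kappa_0|\le e^{-2\Lambda_1}/2$. Our family consists of all the charts $(P',\Psi')$ with $\kappa\in\Gamma$.

*Covering.* Suppose $f(\theta)\ne0$ and $\theta'$ is covered by a base chart for every $\kappa\in\Gamma$. This excludes only a proper algebraic subset. We claim that some center $a\ne t$ of the above form satisfies, at $\theta'$,
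$$\big|\log|a_l-a|-\log|t-a|\big|\ge\Lambda_1\quad\text{whenever }a_l\ne a.\tag{3}$$
Let $a_i$ be a root nearest to $t$, at distance $r_0$. If no root has $e^{-\Lambda_1}r_0<|a_j-a_i|<e^{\Lambda_1}r_0$, take $\kappa=0$. Otherwise take such a root $a_j$, and approximate $\kappa_0=(t-a_i)/(a_j-a_i)$ by $\kappa\in\Gamma$. Then $0<|t-a|\le e^{-\Lambda_1}r_0/2$, while every root is at distance at least $r_0/2$ from $a$. This proves (3).

Take a base chart for this $\kappa$ with $\theta'=\Psi(z)$ and $\tau=\operatorname{Log}z\in P[\Lambda+1]$. For $\sigma=\log|t-a|$, inequality (3) gives $|\sigma-\lambda_l(\tau)|\ge\Lambda_1-B$. Moving each coordinate by less than $\Lambda$ changes $\sigma-\lambda_l(\tau)$ by at most $(B+1)\Lambda$. Hence $(\tau,\sigma)\in P'[\Lambda]$ for the appropriate choice of inequalities, and $\theta=\Psi'(z,t-a)$ is covered.

*Counting.* Each step of the induction replaces $m$ by $O(m^3)$. So all the polynomials to be avoided have degree below $\bar m=(Cm)^{3^d}$. With $\bar\ell=\bar m!$, all complexities are at most $\bar\ell^{(Cd)^d}$, and all margins are at most $(2\bar\ell)^d\Lambda$. Each step multiplies the number of charts by at most $r^22^re^{O(\Lambda_1)}$. Both claimed bounds follow, with $D\le\exp_3(C(d+m))$. ∎

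The next lemma is the main step. It plays the role that Helly's Theorem plays for halfspaces.

**Lemma 4.5** ($\mathcal H$ contains a good hypothesis). Let $\mathcal H$ be constructed from $A$, and let $A'\supseteq A$ have at most $n$ points. For every $c\in\mathcal C$, some $h\in\mathcal H$ satisfies $h=c$ on $A$ and $h\ge c$ on $A'$.

*Proof.* It suffices to find a suitable $w\in W_T$ for every large $T$. Some list position then works infinitely often along the chosen subsequence, and its limit works because $A'$ is finite.

Let $\mathcal Q$ be the set of the at most $ns$ polynomials of the points of $A'$. By Observation 3.3, we may assume that $c=c_\theta$, that no $q\in\mathcal Q$ vanishes at $\theta$, and that $\theta=\Psi(z^*)$ with $\operatorname{Log}z^*\in P[\Lambda]$ for one of our charts.

*Choosing $w$.* For large $T$, Carathéodory's theorem places $\operatorname{Log}z^*$ in the convex hull of vertices $\tau_0,\dots,\tau_d$ of $P[\Lambda]\cap[-T,T]^d$. Choose $\omega^\circ$ so that each of its arguments is within $\pi/N$ of the corresponding argument of $z^*$. For $q\in\mathcal Q$, write $Q=q\circ\Psi$ and
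$$\Phi(z,z',u)=Q(zu)Q(z')-Q(z)Q(z'u).$$
By Fact 2.3, $Q$ and $\Phi$ have degree at most $E$. Apply Lemma 4.3, in $3d$ variables, to $\Phi(e^{\tau_a}\,\cdot\,,e^{\tau_0}\,\cdot\,,\cdot)$. The total failure probability over all $q$ and $a$ is at most $3d(d+1)nsE/N<1$. Hence we can choose $\omega_0,\dots,\omega_{d+1},u$ so that, for all $q\in\mathcal Q$ and $a\le d$,
$$\max_{\mathbb T_{\tau_a}\times\mathbb T_{\tau_0}\times\mathbb T_0}|\Phi|\le e^{E^3}\,|\Phi(e^{\tau_a}\omega_a,e^{\tau_0}\omega_{d+1},u)|.\tag{4}$$
This specifies $w\in W_T$. By the definition of $g_w$, the lemma follows from the next two claims.

*The polynomials of the points of $A$ pass.* Such a polynomial $q$ divides $f$, so $Q$ is zero-free. By Lemma 4.2(ii), all the ratios $q(\xi_a')/q(\xi_a)$ are within $CdEe^{-\Lambda}\le\rho/2$ of a single number $u^\nu$. This gives (1).

*If $q\in\mathcal Q$ passes, then $\operatorname{Re}q(\xi^\circ)$ has the sign of $q(\theta)$.* Let $M_a=\max_{\mathbb T_{\tau_a}}|Q|$, which is positive because $Q\not\equiv0$. With $\gamma=1/100$, inequalities (1) and (4) give
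$$|\Phi|\le\gamma M_aM_0\quad\text{on }\mathbb T_{\tau_a}\times\mathbb T_{\tau_0}\times\mathbb T_0.\tag{5}$$
Take $z'\in\mathbb T_{\tau_0}$ with $|Q(z')|=M_0$, and define $\chi(v)=Q(z'v)/Q(z')$ on $\mathbb T_0$. Then $|\chi|\le1$, and (5) with $a=0$ gives $|\chi(vv')-\chi(v)\chi(v')|\le\gamma$. Taking $v'=v^{-1}$ shows that $|\chi|\ge1-\gamma$. By Parseval's identity,
$$\max_\nu|\widehat\chi(\nu)|\ge\Big|\sum_\nu\widehat\chi(\nu)|\widehat\chi(\nu)|^2\Big|=\Big|\mathbb E_{v,v'}\,\chi(v)\chi(v')\overline{\chi(vv')}\Big|\ge(1-\gamma)^2-\gamma>\frac12.$$
Thus some Laurent coefficient $Q_\nu$ of $Q$ satisfies
$$|Q_\nu|e^{\langle\nu,\tau_0\rangle}\ge M_0/2.\tag{6}$$

View $\Phi$ as a Laurent series in its last two arguments $(z',u)$. The coefficient of $z'^\nu u^\nu$ is $Q_\nu(Q_\nu z^\nu-Q(z))$. Hence (5) and (6) give $|Q(z)-Q_\nu z^\nu|\le2\gamma M_a$ on $\mathbb T_{\tau_a}$. In particular, $|Q_\nu z^\nu|\ge(1-2\gamma)M_a$ there, so
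$$\Big|\frac{Q(z)}{Q_\nu z^\nu}-1\Big|\le\frac1{40}\tag{7}$$
on every $\mathbb T_{\tau_a}$, with the same $\nu$. By log-convexity of the maximum modulus, (7) also holds at $z^*$.

It remains to compare arguments. By Lemma 4.3, $|Q|\le e^{E^3}M_0$ on $\mathbb T(\tau_0+[-1,1]^d)$. Cauchy's estimate at $\tau_0+\operatorname{sign}(\nu)$, together with (6), gives $\|\nu\|_1\le E^3+1$. The arguments of $z^\nu$ at $z^*$ and at $e^{\tau_0}\omega^\circ$ therefore differ by at most $\pi\|\nu\|_1/N\le1/10$. By (7), the arguments of $q(\theta)$ and $q(\xi^\circ)$ differ by less than $\pi/2$. Since $q(\theta)$ is real and nonzero, the claim follows. ∎

We turn to Step 3 of Algorithm 2. In view of (2), its cost must be an iterated logarithm of the domain size. We obtain this by adapting the recursion of [BNS13] to functions with few pieces.

**Lemma 4.6** (Private selection). Fix an integer $t\ge1$ and $\epsilon,\delta,\beta\in(0,1)$. Let $f_S:[K]\to\mathbb R$ have sensitivity $1$ in the dataset $S$. Suppose that for every $S$, the set $[K]$ splits into at most $J$ intervals ("pieces") on which $f_S$ is constant. There is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-\beta$, maximizes $f_S$ up to additive error
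$$O_t\big((\log(2J/\beta\delta)+\log^{(t)}K)/\epsilon\big).$$

*Proof.* For $t=1$, use the exponential mechanism [MT07]. For $t>1$, let $\gamma$ be the displayed expression with a large constant. Put $h=\max f_S-f_S$ on $[K]$ and $h(K+1)=2\gamma$. Give each interval $I=[a,b]\subseteq[K]$ the score
$$\min\big\{2\gamma-\max_Ih,\ \ h(b+1)-\min_Ih\big\}.$$
Some interval has score at least $\gamma$: start at a zero of $h$ and extend to the right while $h\le\gamma$.

Let $F(j)$ be the best score among intervals with $2^j\le|I|<2^{j+1}$. This function has sensitivity at most $4$, and it has $O(J^2)$ pieces. To see the latter, split off the last point of each piece of $h$. The score then depends only on the parts containing $a$ and $b$, and each pair of parts realizes an interval of lengths. By induction, with parameters $(\epsilon/2,\delta/2,\beta/2)$, we can select $j$ with $F(j)\ge\gamma/2$.

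Now give each multiple $i\in[K]$ of $2^j$ a new score: the minimum of $2\gamma-h(i)$ and the oscillation of $h$ on $[i-2^{j+1},i+2^{j+1}]\cap[K+1]$. These scores have sensitivity at most $4$. At most $5J$ of them are positive, since a positive score requires a jump of $h$ in the window. The interval attaining $F(j)$ contains a multiple of $2^j$ whose score is at least $F(j)$.

Sample among the positive-score candidates with weights $\exp(\epsilon\cdot\text{score}/16)$, together with a failure symbol of weight $\exp(\epsilon\gamma/64)$. If $F(j)\ge\gamma/2$, failure has probability at most $e^{-\epsilon\gamma/64}\le\beta/2$. Every other output has $h(i)<2\gamma$.

For privacy, fix any $j$ and two neighboring datasets. A candidate present for only one of them has score at most $4$. Such candidates have total probability at most $5Je^{\epsilon/4-\epsilon\gamma/64}\le\delta/6$. Conditioned on the common outcomes, the two distributions differ by a factor of at most $e^{\epsilon/2}$. So this step is $(\epsilon/2,\delta/2)$-DP, and composition completes the proof. ∎

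**Lemma 4.7** (Excess empirical error). For a $(k,s,\Delta)$-class over a finite domain $\mathcal X_0$, there is an $(\epsilon,\delta)$-DP algorithm that, given any $n$ examples, returns with probability at least $1-\beta$ a parameter vector whose excess empirical error is at most
$$\frac{Ck^{3/2}\sqrt{\log(2/\delta)}}{\epsilon n}\Big(k\log(2ns\Delta)+\log\frac1{\beta\delta}+\log^{(6)}|\mathcal X_0|\Big).$$

*Proof.* We choose the coordinates in order. Once $w_1,\dots,w_{i-1}$ are fixed, the polynomials of $\mathcal X_0$ have at most $(C|\mathcal X_0|s\Delta)^k$ cells in the remaining variables. Each cell projects to an interval on the $i$-th axis. Take as candidates all endpoints of these intervals and one point from each complementary open interval. This set depends on the sample only through the coordinates already chosen.

Let $f_S(a)$ be the largest number of examples classified correctly by a real completion with $w_i=a$. It has sensitivity $1$, and its maximum over $\mathbb R$ is attained at a candidate. It changes only at endpoints of projections of cells of the *sample's* polynomials, so it has at most $(Cns\Delta)^k$ pieces.

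Apply Lemma 4.6 with $t=6$, privacy parameters $\epsilon/(C\sqrt{k\log(2/\delta)})$ and $\delta/(2k)$, and failure probability $\beta/k$. The $k$ errors add up. Advanced composition [DR14] gives privacy. ∎

We can now state the main results.

**Theorem 4.8** (The realizable case). Let $\alpha,\beta,\epsilon,\delta\in(0,1)$, and let $\mathcal C$ be a $(d,s,\Delta)$-class. In the realizable case, Algorithm 2 is an $(\alpha,\beta,\epsilon,\delta)$-PPM learner for $\mathcal C$ with sample size $2n$ whenever
$$n\ge\frac{Cd^3\sqrt{\log(2/\delta)}}{\epsilon\alpha}\Big(d^2\log(2nds\Delta)+\log\frac1{\beta\delta}\Big).\tag{8}$$
In particular, $\tilde O\big(d^5\log(2s\Delta)/(\epsilon\alpha)\big)$ examples suffice.

*Proof.* Privacy is Lemma 4.1. Apply Lemma 4.5 with $A'$ the points of $S_1$ and $c$ an empirical risk minimizer. Since private examples have label $1$, we obtain $h\in\mathcal H$ with
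$$\widehat{\mathsf{err}}(h;S_1)\le\min_{c\in\mathcal C}\widehat{\mathsf{err}}(c;S_1).\tag{9}$$
On the finite set $\mathcal X_0$, this $h$ agrees with some $g_w$, so $h=g_w\circ\pi$. Also $|\mathcal X_0|\le2^{|\mathcal H|}$, so (2) gives $\log^{(6)}|\mathcal X_0|=O(\log(2nds\Delta))$. Run Step 3 with failure probability $\beta/4$. By Lemma 4.7 with $k=O(d^2)$, it guarantees
$$\widehat{\mathsf{err}}(\widehat g;S_2)\le\widehat{\mathsf{err}}(h;S_2)+\alpha/8.\tag{10}$$

The class $\overline{\mathcal G}$ is fixed in advance, and the class $\mathcal G\circ\pi$ is independent of $S_2$. Both have VC dimension $O(d^2\log(2ds\Delta))$. Under realizability, the right side of (9) is zero, so the VC bound for $\overline{\mathcal G}$ gives $\mathsf{err}(h)\le\alpha/16$. A Chernoff bound then gives $\widehat{\mathsf{err}}(h;S_2)\le\alpha/8$. Finally, (10) and the relative VC bound for $\mathcal G\circ\pi$ give $\mathsf{err}(\widehat g)\le\alpha$. Under (8), each of these three steps fails with probability at most $\beta/4$. ∎

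**Theorem 4.9** (The agnostic case). Suppose that, in addition to (8),
$$n\ge C\big(d^2\log(2ds\Delta)+\log(1/\beta)\big)/\alpha^2.$$
Then Algorithm 2 is an $(\alpha,\beta,\epsilon,\delta)$-PPM learner for $\mathcal C$ with sample size $2n$.

*Proof.* Inequalities (9) and (10) did not use realizability. With probability at least $1-3\beta/4$, empirical and expected errors differ by at most $\alpha/8$ for $\mathcal C$ and $\overline{\mathcal G}$ on $S_1$, and for $\mathcal G\circ\pi$ on $S_2$. Then (9) gives $\mathsf{err}(h)\le\inf_c\mathsf{err}(c)+\alpha/4$, and (10) gives $\mathsf{err}(\widehat g)\le\mathsf{err}(h)+3\alpha/8$. ∎

## 5 Learning with a Known Public Distribution

Suppose the learner is given the distribution $\mu$ of the public feature vectors. We show that a much smaller family is then available.

Let $R=\lceil4ds\Delta/\alpha\rceil$. Let $v(\theta)\in\mathbb R^N$ list the monomials of degree at most $R$, where in this section $N=\binom{R+d}{d}$. A *region* is a connected component of $\{Q>0\}$, for a real polynomial $Q$ of degree at most $2R$. A point $x$ *crosses* a region if some $q_{x,i}$ has a zero in it. A region is *light* if the points crossing it have $\mu$-measure at most $\alpha$.

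Fix a dense sequence $\theta_1,\theta_2,\dots$ such that any $N$ of the vectors $v(\theta_j)$ are linearly independent, and $q_{x,i}(\theta_j)\ne0$ for all $i,j$ and $\mu$-almost every $x$. An i.i.d. Gaussian sequence has these properties almost surely.

**Lemma 5.1.** There is $M=R^{O(d)}$ such that every finitely supported distribution $\lambda$ on $\{\theta_j\}$ gives mass at least $1/M$ to some light region.

*Proof.* If some atom has mass at least $1/N$, take a small ball around it. Otherwise we apply the theorem of Forster and Barthe [For02, Bar98]: vectors in general linear position in $\mathbb R^N$, with probability weights below $1/N$, can be put in radial isotropic position. That is, for some invertible matrix $A$, the unit vectors $u(\theta)=Av(\theta)/\|Av(\theta)\|$ satisfy $\mathbb E_\lambda[uu^\top]=I/N$.

Among the vectors $u(\theta)$ from the support, take a maximal set $U$ with pairwise angles at least $\pi/8$. With positive probability, $O(\log(2|U|))$ random hyperplanes separate all its pairs. Each hyperplane defines a polynomial of degree at most $R$ in $\theta$. By Fact 2.1, $|U|\le(CR\log(2|U|))^d$, and so $|U|\le R^{O(d)}$.

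For each $u_0\in U$, take the components of
$$\{\theta:\ \langle Av(\theta),u_0\rangle^2>\cos^2(\pi/8)\,\|Av(\theta)\|^2\}.$$
These are $R^{O(d)}$ regions in total, and they cover the support. Assign each support point to one region containing it.

Let $q\ne0$ have degree at most $\Delta$, and let $V_q=\operatorname{span}\{u(\theta'):q(\theta')=0\}$. All multiples of $q$ vanish on its zero set, so
$$\dim V_q\le N-\binom{R-\Delta+d}{d}\le \frac{Nd\Delta}R.$$
If $q$ has a zero in the region assigned to $\theta$, then $u(\theta)$ is within angle $\pi/4$ of $V_q$. Its projection onto $V_q$ then has squared norm at least $1/2$. By isotropy and Markov's inequality, this has $\lambda$-probability at most $2d\Delta/R$.

Sum over the $s$ polynomials of $x$ and average over $x\sim\mu$. The expected measure of the points crossing the assigned region is at most $\alpha/2$. Hence at least half of $\lambda$ is assigned to light regions. ∎

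**Lemma 5.2** (Bracketing). The sequence $\{\theta_j\}$ can be divided into $R^{O(d)}$ parts such that, within each part, all the concepts agree outside a single set of $\mu$-measure at most $\alpha$.

*Proof.* Fix $T$. By Lemma 5.1 and the minimax theorem, some distribution on light regions covers each of $\theta_1,\dots,\theta_T$ with probability at least $1/M$. By Fact 2.1, any $J$ regions determine at most $(CJR)^d$ membership patterns. So the sets $\{\text{regions containing }\theta\}$ form a system of VC dimension $O(d\log R)$. By the $\varepsilon$-net theorem [HW87], $O(Md\log R\log M)=R^{O(d)}$ light regions cover all $T$ points.

Color each point by the index of a region containing it. Pass to a diagonal subsequence of $T$ along which the color of every $\theta_j$ stabilizes. Any finitely many points with the same limiting color lie in a common light region, so their concepts agree outside a set of measure at most $\alpha$. Monotone convergence extends this to the whole color class. ∎

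**Theorem 5.3.** Given $\mu$, every $(d,s,\Delta)$-class has an $(\alpha,\beta,\epsilon,0)$-PPM learner, for the distributions with public marginal $\mu$, with sample size
$$O\Big(\Big(d\log\frac{2ds\Delta}\alpha+\log\frac1\beta\Big)\max\Big(\frac1{\alpha^2},\frac1{\epsilon\alpha}\Big)\Big).$$
In the realizable case, the maximum can be replaced by $1/(\epsilon\alpha)$.

*Proof.* Apply Lemma 5.2 with $\alpha/16$, and let $\mathcal F$ contain the pointwise maximum of the concepts in each part. Replacing a concept by this maximum adds no error on private examples and at most $\alpha/16$ on public ones. By Observation 3.3, some member of $\mathcal F$ has excess error at most $\alpha/8$. Since $\log|\mathcal F|=O(d\log(2ds\Delta/\alpha))$, the exponential mechanism over $\mathcal F$, with Chernoff and union bounds, gives both claims. ∎

## 6 A VC Class That Cannot Be Learned

**The class:** Fix $b\ge10^4$ such that $b-1$ is a prime congruent to $1$ modulo $4$. There are $b$-regular graphs of arbitrarily large girth whose second largest eigenvalue is at most $2\sqrt b$ [LPS88]. For each $L$, choose such a graph $G_L$ with girth greater than $4L$ and at least $L^2$ vertices. The domain is the disjoint union of their vertex sets. The concepts of $\mathcal C_{\mathsf{path}}$ are the vertex sets of paths with $2L$ vertices in $G_L$.

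This class has VC dimension at most $2$. Indeed, if three points lie on a concept, the girth forces every concept containing the outer two to contain the middle one.

**Orienting small sets:** By the eigenvalue bound, a vertex set of density at most $0.11$ induces average degree at most $0.11b+2\sqrt b\le0.13b$. The same holds for its subsets. Repeatedly removing a vertex of minimum degree therefore orients its induced edges with out-degree at most $0.13b$. Fix such an orientation for each of these sets.

A learner's output will orient most edges of the target path. Beyond the last private example, few edges can point forward. Before the first, few can point backward. The next lemma shows that privacy spreads both restrictions along the whole path.

**Lemma 6.1.** Fix $n,\epsilon,\delta$, a number $\eta>0$, and an integer $J$, and let $L$ be sufficiently large. Suppose an $(\epsilon,\delta)$-DP algorithm, symmetric in its inputs $t_1,\dots,t_n\in[L]$, outputs functions $a^+,a^-:[L]\to\{0,1\}$. Then there are $I\subseteq[L]$ with $|I|\ge J$ and numbers $p_0^\pm,\dots,p_n^\pm\in[0,1]$ such that:

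(i) If $t_1,\dots,t_n,t\in I$ are distinct and exactly $i$ inputs lie below $t$, then $|\Pr[a^\pm(t)=1]-p_i^\pm|\le\eta$.

(ii) $|p_i^\pm-p_{i-1}^\pm|\le\delta+4\eta$ for every $i\in[n]$.

*Proof.* Color each $(n+1)$-subset of $[L]$ by the $2(n+1)$ probabilities in (i), rounded to precision $\eta$. Ramsey's theorem gives an arbitrarily large homogeneous set $I$, which proves (i).

For (ii), fix a sign and omit it from the notation. Fix the $i-1$ smallest and the $n-i$ largest elements of $I$ as inputs. Let the remaining input $z$ range over the rest, $I'$. Write $P_z$ for the output distribution, and let $P$ be any one of these distributions. On the support of $P$, define $f_z=\min(P_z/P,e^\epsilon)$. Privacy gives
$$P_z[a(t)=1]-\delta\le\langle f_z,a(t)\rangle_{L^2(P)}\le P_z[a(t)=1].$$

Suppose (ii) fails. Then, for $t\in I'$, the inner products with $t<z$ and those with $t>z$ are separated by a gap of $2\eta$. Thus every threshold $z$ separates the vectors $(a(t),1)$, $t\ne z$, with margin $\eta$, by a linear functional of norm at most $e^\epsilon+2$. These vectors have norm at most $\sqrt2$. The Perceptron algorithm therefore learns these thresholds online with at most $2(e^\epsilon+2)^2/\eta^2$ mistakes. But binary search forces $\Omega(\log|I'|)$ mistakes, which is a contradiction for large $I$. ∎

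**Theorem 6.2.** For every $n$, every $\epsilon>0$, and every $\delta\le1/(3n)$, the class $\mathcal C_{\mathsf{path}}$ has no $(1/20,1/20,\epsilon,\delta)$-PPM learner with sample size $n$. This holds even for improper learners in the realizable case.

*Proof.* Suppose such a learner exists. Define an algorithm on inputs $t_1,\dots,t_n\in[L]$ as follows.

1. Draw a uniformly random path $X_1,\dots,X_{2L}$ in $G_L$. By the girth bound, this is a non-backtracking random walk. Let $e_t=\{X_{2t-1},X_{2t}\}$.
2. For each $i$ independently, with probability $1/2$ create a private positive example at a random endpoint of $e_{t_i}$. Otherwise create a public negative example at a uniformly random vertex.
3. Shuffle the examples and run the learner. Let $U$ be the set of vertices of $G_L$ that its output labels $1$.
4. If $U$ has density above $0.11$, output $a^\pm\equiv0$. Otherwise, let $a^+(t)$ indicate that $e_t\subseteq U$ and $e_t$ is oriented from $X_{2t-1}$ to $X_{2t}$. Define $a^-(t)$ likewise for the reverse orientation.

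This algorithm is symmetric. It is also $(\epsilon,\delta)$-DP: once the randomness used to create and shuffle the examples is fixed, changing one input changes at most one private example. Apply Lemma 6.1.

Suppose $t$ exceeds every input. Given $U$ and $X_1,\dots,X_{2t-1}$, the vertex $X_{2t}$ is uniform among $b-1$ neighbors of $X_{2t-1}$. Hence $\Pr[a^+(t)=1]\le0.13b/(b-1)\le0.14$, and $p_n^+\le0.14+\eta$. Reversing the path gives $p_0^-\le0.14+\eta$. Now apply (ii) $n-i$ times to $p^+$ and $i$ times to $p^-$. For all distinct $t_1,\dots,t_n,t\in I$ and sufficiently small $\eta$, we get
$$\mathbb E[a^+(t)+a^-(t)]\le0.28+n\delta+(4n+4)\eta<0.62.\tag{11}$$

On the other hand, draw $t_1,\dots,t_n,t$ independently and uniformly from $I$. Given the path, consider the realizable distribution that puts half its mass uniformly on the endpoints of the edges $e_{t'}$, $t'\in I$, and half uniformly on the vertices of $G_L$ off the path. The learner's input is within total variation distance $2n/L$ of an i.i.d. sample from this distribution.

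So, with probability at least $0.95-2n/L$, the learner's error is at most $0.05$. In that event $U$ has density at most $0.1+2/L$. It also misses at most a tenth of the endpoints, and hence contains at least a $0.8$ fraction of these edges. Therefore $\mathbb E[a^+(t)+a^-(t)]\ge0.76-2n/L$ for large $L$. The $n+1$ indices are distinct except with probability at most $(n+1)^2/J$. For large $J$ and $L$, this contradicts (11). ∎
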